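# Estimation error of parallel deep networks: depth costs exactly a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of over-parameterized deep regression often use a sum of many small subnetworks and control its complexity by bounding the inner weights. We determine the complexity when these weights are unrestricted. Let the input dimension be $d\ge2$, let the subnetworks be logistic networks of any fixed size with at least two hidden layers and width at least two, and let the output coefficients lie in the unit $\ell^1$ ball. The metric entropy then has exact order $(\epsilon^{-2}\log(1/\epsilon))^{d/(d+1)}$, and the minimax risk has exact order $n^{-(d+1)/(2d+1)}(\log n)^{d/(2d+1)}$. The powers of $\epsilon$ and $n$ are those of a shallow network. The logarithm appears once a second-layer neuron has two inputs, and further depth or width changes only the constants. Although no architecture contains all the others, a single three-layer network trained by projected gradient descent attains the rate, up to a factor $n^\delta$, for all of them simultaneously.

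## 1 Introduction

The risk of a neural regression estimate is commonly split into approximation, generalization and optimization errors. Several analyses that treat all three use the same design: many copies of a small network, called *blocks* here, run in parallel, and their outputs are summed (Drews & Kohler, 2022; Kohler, 2025). The paper *Estimation error of gradient descent in deep regressions*, cited as [EGD], uses a particularly small block, a logistic neuron fed by $d$ private logistic neurons. Its generalization bound grows with the weights inside the block. We ask what happens when those weights are left free. How much larger than a shallow class is the resulting class, and does the fan-in $d$ matter?

On the approximation side, the shallow case is well understood. Following Barron (1993) and Makovoz (1996), Siegel & Xu (2024) proved that the absolutely convex hull of half-space indicators has entropy of order $\epsilon^{-2d/(d+1)}$. A second hidden layer produces curved discontinuities, which are expensive for shallow networks (Safran & Shamir, 2017). One might therefore expect the entropy exponent to increase with the size of the block.

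On the generalization side, two tools are available. The smoothness argument of Li & Ding (2021) and Drews & Kohler (2022), used in [EGD], is effective for small inner weights and gives nothing for unrestricted ones. The general theory of convex hulls (Ball & Pajor, 1990; Carl, 1997) gives entropy $\epsilon^{-2p/(p+1)}$ for blocks with $p$ parameters, and $p=(d+1)^2$ in [EGD]. The upper bounds of Siegel & Xu are also governed by the dimension of the parameter space. For deep ReLU variation spaces, where the fan-in is unbounded, Nakhleh & Nowak (2026) leave a gap between an upper bound with exponent $2$ and the lower bound inherited from shallow networks.

On the optimization side, Kohler (2025) obtains nearly optimal rates for Hölder targets by gradient descent on parallel logistic blocks. That analysis also uses the smoothness argument. The targets considered here may be discontinuous, and our estimator has very large inner weights.

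### 1.1 The regression problem and main result

Let $d\ge2$ and $\Omega=[0,1]^d$. We observe $n\ge2$ independent copies of $(X,Y)$, where
$$Y=f^*(X)+\xi,\qquad X\sim\nu .$$
Given $X$, the noise is centered with $\|\xi\|_{\psi_2}\le C_\xi$. The empirical loss is $L_n(f)=\frac1n\sum_i(f(X_i)-Y_i)^2$.

For a family $\mathcal G$ of blocks, let
$$\mathcal K(\mathcal G)=\Big\{\sum_{i=1}^m\alpha_ig_i:\ m\ge1,\ g_i\in\mathcal G,\ \sum_i|\alpha_i|\le1\Big\}.$$
Let $\sigma$ be the logistic function. The blocks of fan-in $k$ are
$$g(x,\theta)=\sigma\Big(v_0+\sum_{j=1}^kv_j\,\sigma(u_j\cdot x+b_j)\Big),\tag{1}$$
with arbitrary real weights. Denote this family by $\mathcal G_k$ and put $\mathcal K_k=\mathcal K(\mathcal G_k)$.

The class $\mathcal F_{NN}(\{B_3,B_2,B_1\},m_2)$ of [EGD] lies in $R\mathcal K_d$ for $R=\sqrt{m_2}B_3$. Since blocks can be repeated, the union of these classes with $R$ fixed is dense in $R\mathcal K_d$. A block of fan-in one is a monotone ridge function, so the closure of $\mathcal K_1$ is the shallow class of Siegel & Xu.

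Set
$$H(\epsilon)=\Big(\frac{\log(e/\epsilon)}{\epsilon^2}\Big)^{\frac d{d+1}},\qquad r_n=n^{-\frac{d+1}{2d+1}}(\log n)^{\frac d{2d+1}} .$$

**Theorem 1.** *(Informal) For every fixed block architecture at least as expressive as $\mathcal G_2$, the class $\mathcal K(\mathcal G)$ has entropy $\Theta(H(\epsilon))$ and minimax risk $\Theta(r_n)$. For every $\delta>0$, projected gradient descent on one three-layer network of polynomial width has risk $O(n^\delta r_n)$ on every such class.*

The formal statements are Theorems 3 and 5.

### 1.2 Contribution

We replace the parameter count $p$ in the entropy exponent by the input dimension $d$, for every design distribution and without constraints on the inner weights. We also prove that the accompanying logarithm is necessary at fan-in two. To our knowledge, the exact order was not known for any deep block in dimension $d\ge2$. Two approximation results show how architectures of equal entropy differ, and one of them leads to the guarantee for gradient descent.

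The idea of counting cells in the input space comes from Chazelle & Welzl (1989) and Matoušek, Welzl & Wernisch (1993). Our entropy upper bound is a counterpart of the latter's discrepancy bound via the dual shatter function. The packing in our lower bound resembles a sparse superposition code (Joseph & Barron, 2012), with a dictionary determined by the geometry. Other borrowed tools are credited where they are used.

### 1.3 Organization

Section 2 fixes notation and assumptions. Section 3 states the three error bounds and combines them. Section 4 discusses limitations. The remaining proofs are in the supplementary material.

## 2 Notations and assumptions

### 2.1 Notations

The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to Lebesgue measure, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. We write $\mathcal N$ for covering numbers. The constants $c,C>0$ may depend on $d$, $\delta$, $C_\xi$ and the block family. They depend on $\nu$ only through $B_\nu$ below, and only where Assumption 2 is imposed. Note that $H(\sqrt{r_n})\asymp nr_n$.

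A *block family with $p$ parameters* is a set $\mathcal G=\{g(\cdot,\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$, $p\ge2$, and $g:\Omega\times\Theta\to[0,1]$ is definable in an o-minimal expansion of the real field. We call $\mathcal G$ *deep* if its closure in $L^2(\Omega)$ contains $\mathcal G_2$.

### 2.2 Assumptions

**Assumption 1.** *For some block family $\mathcal G$, the target $f^*$ lies in the $L^2(\nu)$ closure of $\mathcal K(\mathcal G)$.*

**Assumption 2.** *The measure $\nu$ has a density $f_\nu$ with $\int f_\nu^2\le B_\nu$.*

**Remark 1.** By Wilkie (1996), every fixed expression in arithmetic operations, comparisons, exponentials and logarithms is definable. Thus any fixed network of logistic, tanh, ReLU or softmax units with output in $[0,1]$ gives a block family. Fully connected logistic blocks with at least two layers of neurons and width at least two are deep, because a rescaled neuron approximates the identity.

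Assumption 2 is taken from [EGD] and is needed only for gradient descent. It implies $\|f\|_\nu^2\le B_\nu^{1/2}\|f\|_4^2$.

## 3 Error decomposition, proof sketch and main results

### 3.1 Error decomposition

For a function class $\mathcal F$, define
$$\mathcal E_{gen}(\mathcal F)=\sup_{f\in\mathcal F}\Big[\big|L_n(f)-L_n(f^*)-\|f-f^*\|_\nu^2\big|-\tfrac12\|f-f^*\|_\nu^2\Big]_+ .$$

**Proposition 1.** *For all $\hat f,f^\circ\in\mathcal F$,*
$$\|\hat f-f^*\|_\nu^2\le3\underbrace{\|f^\circ-f^*\|_\nu^2}_{\mathcal E_{app}}+4\,\mathcal E_{gen}(\mathcal F)+2\underbrace{[L_n(\hat f)-L_n(f^\circ)]}_{\mathcal E_{opt}} .$$

**Remark 2.** In [EGD] the optimization error is $L_n(\hat f)$ itself. The right-hand side of that decomposition has expectation at least $\mathbb E\xi^2$, so it cannot vanish for noisy data. We therefore use the excess loss, and we rely on no result of [EGD].

### 3.2 Proof sketch

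We begin with approximation. The boundaries of a block's level sets can be covered by thin neighborhoods of polynomial patches, and three-layer blocks can compute signs of polynomials. This allows one fixed fan-in to imitate every architecture at a small polynomial cost. A counting argument shows that some polynomial cost is unavoidable.

**Theorem 2.**

*(a) For every $\delta>0$ there is $k=k(d,\delta)$ with the following property. For every block family $\mathcal G$ and $0<\epsilon<1$, each $f\in\mathcal K(\mathcal G)$ is within $L^4$ distance $\epsilon$ of $C\epsilon^{-\delta}\mathcal K_k$.*

*(b) Let $\mathcal G$ have $p$ parameters. For every sufficiently small $\epsilon$, some block in $\mathcal G_{4p+3}$ has $L^2$ distance at least $\epsilon$ from $c\,\epsilon^{-1/(16p+8)}\mathcal K(\mathcal G)$.*

For generalization, we exchange the roles of input and weights. Viewed as functions of $\theta$ indexed by $x$, the blocks form a family with only $d$ parameters, and a minimax argument turns this into an entropy bound. For the lower bound we use parabolic cylinders. They have one parameter more than hyperplanes, and that extra parameter produces the logarithm.

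**Theorem 3.** *Let $\mathcal G$ be a block family.*

*(a) For every $\nu$ and $0<\epsilon\le1$, we have $\log\mathcal N(\epsilon,\mathcal K(\mathcal G),\|\cdot\|_\nu)\le CH(\epsilon)$.*

*(b) If $\mathcal G$ is deep, then $\log\mathcal N(\epsilon,\mathcal K(\mathcal G),\|\cdot\|_2)\ge cH(\epsilon)$ for all sufficiently small $\epsilon$.*

*(c) If $|f^*|\le1$ and $R\ge1$, then $\mathbb E\,\mathcal E_{gen}(R\mathcal K(\mathcal G))\le CR^2r_n$.*

For optimization, take $m$ blocks of the form (1) and set
$$f_W(x)=\frac1{\sqrt m}\sum_{i=1}^mw_i\,g(x,\theta_i),\qquad W=(w,\theta_1,\dots,\theta_m).$$
Initialize $w=0$. Independently, draw all entries of $u_j,b_j$ from $N(0,1)$ and all $v_j$ from $N(0,\sigma_2^2)$. Update every layer by
$$W_{t+1}=\Pi\big(W_t-\tfrac12\nabla_WL_n(f_{W_t})\big).\tag{2}$$
Here $\Pi$ is the Euclidean projection onto $\{\|w\|_1\le R\sqrt m\}$. It leaves the inner weights unchanged.

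**Theorem 4.** *For every $0<\delta<1$ there are integers $k,a,b\ge1$, depending only on $d$ and $\delta$, with the following property. Let Assumptions 1 and 2 hold, and let*
$$R=n^{\delta/2},\qquad\sigma_2=n^a,\qquad T\ge n^b,\qquad m\ge(nT\sigma_2)^{20}.\tag{3}$$
*For $n\ge C$ there is a random $f^\circ\in R\mathcal K_k$ such that $\mathbb E\|f^\circ-f^*\|_\nu^2\le CR^2/n$ and, with probability at least $1-C/n$,*
$$L_n(f_{W_T})-L_n(f^\circ)\le CR^2/n .$$

### 3.3 Main results

**Theorem 5.**

*(a) Under Assumption 1, for any $\nu$, every estimator $\hat f\in\mathcal K(\mathcal G)$ with $L_n(\hat f)\le\inf_{\mathcal K(\mathcal G)}L_n+r_n$ satisfies*
$$\mathbb E\|\hat f-f^*\|_\nu^2\le Cr_n .$$

*(b) If $\mathcal G$ is deep, $\nu$ is uniform and $\xi\sim N(0,1)$ is independent of $X$, then for large $n$ every estimator satisfies*
$$\sup_{f^*\in\mathcal K(\mathcal G)}\mathbb E\|\hat f-f^*\|_2^2\ge cr_n .$$

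*(c) Under Assumptions 1 and 2, the algorithm (2)–(3), which does not depend on $\mathcal G$, satisfies*
$$\mathbb E\|f_{W_T}-f^*\|_\nu^2\le Cn^\delta r_n .$$

*Proof.* For (a), choose $f^\circ\in\mathcal K(\mathcal G)$ with $\|f^\circ-f^*\|_\nu^2\le r_n$. Then apply Proposition 1 and Theorem 3(c).

For (b), we use the method of Yang & Barron (1999). Put $\epsilon=\sqrt{r_n}$. The Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is $n\|f-f'\|_2^2/2$. Comparing with the uniform mixture over an $\epsilon$-net, and using Theorem 3(a), we find that under any prior on $\mathcal K(\mathcal G)$ the mutual information between target and sample satisfies
$$I\le CH(\epsilon)+n\epsilon^2/2\le C'H(\epsilon).$$
For $\gamma\le1$ we have $H(\gamma\epsilon)\ge\gamma^{-2d/(d+1)}H(\epsilon)$. Hence, for a small constant $\gamma$, Theorem 3(b) gives a $\gamma\epsilon$-separated set of log-cardinality at least $2(I+\log2)$. Fano's inequality bounds the risk below by $\gamma^2\epsilon^2/8$.

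For (c), we may assume $n\ge C$. All iterates lie in $R\mathcal K_k$. On the event in Theorem 4, apply Proposition 1 to this class, and use Theorem 3(c) for $\mathcal G_k$. On the complementary event, the squared error is at most $4R^2$. The total is at most $CR^2(r_n+1/n)$. ∎

## 4 Conclusion and future work

For parallel blocks of fixed size, the input dimension determines the entropy exponent. The order of the entropy changes once, by a logarithmic factor, between fan-in one and fan-in two. The fan-in $d$ used in [EGD] has the same order as every larger fixed architecture.

Three limitations remain. First, our constants depend on the block, so we do not settle the case of unbounded fan-in studied by Nakhleh & Nowak. Second, the exact rate is proved for least squares, whereas gradient descent loses $n^\delta$. Theorem 2(b) rules out removing this loss through a norm-preserving approximation theorem, but does not rule out other methods. Third, the algorithm uses a projection and a very large polynomial width, and its inner weights move little.

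# Supplementary material

## A Preliminaries

We use three basic facts from van den Dries (1998). Definable sets are Borel. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. The members of a definable family of univariate functions are piecewise monotone, with a uniformly bounded number of pieces.

**Lemma A.1** (packing). *Let $S\subset\mathbb R^i\times\mathbb R^j$ be definable, with $j\ge2$ and fibers $S_y\subset\mathbb R^i$. For every probability measure $\mu$ and $0<t\le1$, a collection of fibers with pairwise $\mu(S_y\triangle S_{y'})>t$ has at most $Ct^{-j}$ members. The constant depends only on $S$.*

Indeed, the fibers cut out $O(s^j)$ subsets of any $s$ points (Aschenbrenner et al., 2016, Theorem 1.1). Haussler's packing lemma, in the form of Matoušek (1999, Lemma 5.14), then gives the claim for empirical measures. The law of large numbers extends it to all $\mu$.

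Apply the lemma to the sets $\{(x,t):0<t<g(x,\theta)\}$, indexed by $\theta$. Since $\|g-g'\|_\nu^2\le\int|g-g'|\,d\nu$, we obtain nets with centers in $\mathcal G$ and
$$\mathcal N(\epsilon,\mathcal G,\|\cdot\|_\nu)\le C\epsilon^{-2p},\qquad0<\epsilon\le1.\tag{A.1}$$

**Lemma A.2** (Yomdin–Gromov parametrization; Pila & Wilkie, 2006). *Consider a definable family of subsets of $(0,1)^d$ of dimension less than $d$, and let $r\ge1$. There is $M$ such that each member is the union of the images of at most $M$ maps of class $C^r$ on $(0,1)^{d-1}$ whose partial derivatives up to order $r$ are bounded by one.*

**Lemma A.3** (stratification; Chazelle et al., 1991). *Given $s$ rational polynomials of degree at most $D$ on $\mathbb R^d$, there is a partition of $\mathbb R^d$ into at most $C(d,D)s^{2d}$ connected cells on which each polynomial has constant sign. Each cell is a Boolean combination of sign conditions on polynomials whose number and degrees are bounded in terms of $d$ and $D$ only.*

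**Lemma A.4** (Remez inequality; Brudnyi & Ganzburg, 1973). *A nonzero polynomial $P$ of degree at most $q$ on a unit cube satisfies $\mathrm{vol}\{|P|\le t\|P\|_\infty\}\le Ct^{1/q}$ for all $t>0$, where $C$ depends only on $q$ and the dimension.*

## B Proof of Proposition 1: error decomposition

The definition of $\mathcal E_{gen}$ gives
$$\tfrac12\|\hat f-f^*\|_\nu^2\le L_n(\hat f)-L_n(f^*)+\mathcal E_{gen},\qquad L_n(f^\circ)-L_n(f^*)\le\tfrac32\|f^\circ-f^*\|_\nu^2+\mathcal E_{gen}.$$
Add the two inequalities and multiply by two. ∎

## C Proof of Theorem 2: approximation power of three-layer blocks

### C.1 Polynomial thresholds

Let $\mathcal P_q$ be the set of indicators $\mathbb 1\{P>0\}$, where $P$ is a nonzero polynomial of degree at most $q$.

**Lemma C.1.** *Let $k=\binom{q+d}{d}$, and let $P$ have degree at most $q$ with $\|P\|_\infty=1$.*

*(i) For $0<\eta\le1$ there is $\phi=\sum_{j\le k}v_j\sigma(u_j\cdot x+b_j)$ such that*
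$$\|\phi-P\|_\infty\le C\eta,\qquad|u_j|,|b_j|\le C,\qquad|v_j|\le C\eta^{-q}.$$

*(ii) The indicator $\mathbb 1\{P>0\}$ is an $L^4$ limit of blocks of fan-in $k$. Fan-in $q+1$ suffices if $P$ is a polynomial in $x_1$ plus a multiple of $x_d$. Fan-in two suffices if $P$ is an affine function plus a multiple of $x_1^2$.*

*Proof.* We use finite differences, as in Mhaskar (1996). Choose $b_0$ with $\sigma^{(j)}(b_0)\ne0$ for all $j\le q$. For $|\alpha|\le q$, uniformly on $\Omega$,
$$\eta^{-|\alpha|}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\sigma(b_0+\eta\,\beta\cdot x)=\sigma^{(|\alpha|)}(b_0)\,x^\alpha+O(\eta).$$
The coefficients of $P$ are bounded, and only the $k$ neurons with $|\beta|\le q$ occur. This proves (i).

For (ii), consider $\sigma(\Gamma\phi)$, let $\phi\to P$, and then let $\Gamma\to\infty$. In the first special case, the nonconstant neurons correspond to $\beta=e_1,2e_1,\dots,qe_1,e_d$. In the second, use the uniform limits
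$$x_1^2=\lim_{\eta\to0}\frac{\sigma(1+\eta x_1)-\sigma(1)-\eta\sigma'(1)x_1}{\sigma''(1)\eta^2/2},\qquad\ell(x)=\lim_{\eta'\to0}\frac{4\sigma(\eta'\ell(x))-2}{\eta'},$$
where $\ell$ is affine. The first approximates $P$ by one neuron plus an affine function. The second replaces that affine function by one more neuron and a constant. ∎

**Lemma C.2.** *For every $\delta>0$ there is $q=q(d,\delta)$ such that, for every block family $\mathcal G$ and $0<\epsilon<1$, each $f\in\mathcal K(\mathcal G)$ is within $L^4$ distance $\epsilon$ of $C\epsilon^{-\delta}\mathcal K(\mathcal P_q)$.*

*Proof.* A block is a uniform limit of averages of indicators of sets $E=\{x\in\Omega:g(x,\theta)>t\}$. By convexity, it suffices to approximate these indicators, uniformly in $(\theta,t)$.

Fix an integer $r\ge8d^2/\delta$ and apply Lemma A.2 to the sets $Z=\partial E\cap(0,1)^d$. Divide the domain of each map into $\ell^{d-1}$ cubes of side $1/\ell$. By Taylor's theorem, on each cube the map is within $C_1\ell^{-r}$ of a polynomial map of degree less than $r$. We may take its coefficients and $C_1$ to be rational. Call the closed $C_1\ell^{-r}$-neighborhood of the polynomial image of the cube a *tube*.

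The tubes cover $Z$ and lie within distance $2C_1\ell^{-r}$ of it. Since $Z$ is a union of at most $M$ Lipschitz images of $(0,1)^{d-1}$, the union of the tubes has volume at most $C\ell^{-r}$.

By the Tarski–Seidenberg theorem, each tube is described by rational polynomials whose number and degrees are bounded in terms of $d$ and $r$. Apply Lemma A.3 to all these polynomials, together with $x_i$ and $1-x_i$. This gives at most $C\ell^{2d^2}$ cells. The complexity of each cell is bounded in terms of $d$ and $r$, *independently of $\mathcal G$*.

A cell that lies in the open cube and outside the tubes is connected and misses $\partial E$. It is therefore contained in $E$ or disjoint from it. Let $E'$ be the union of those contained in $E$. Then
$$\|\mathbb 1_E-\mathbb 1_{E'}\|_4\le C\ell^{-r/4}.$$

Suppose a cell is described by nonzero polynomials $P_1,\dots,P_s$. Almost everywhere, its indicator is a function of their signs. Its Walsh expansion is
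$$\sum_{I\subset[s]}c_I\,\mathrm{sgn}\prod_{i\in I}P_i,\qquad|c_I|\le1 .$$
Since $\mathrm{sgn}\,P=\mathbb 1\{P>0\}-\mathbb 1\{-P>0\}$, we get $\mathbb 1_{E'}\in C\ell^{2d^2}\mathcal K(\mathcal P_q)$ up to a null set, with $q=q(d,r)$. Take $\ell=\lceil C\epsilon^{-4/r}\rceil$. ∎

Theorem 2(a) follows from Lemmas C.2 and C.1(ii).

### C.2 Test vectors and the separation

Write $x=(z,y)$ with $z\in[0,1]^{d-1}$, and let $N$ be a large integer. Let $\mathbb H$ be the complex $L^2$ space of the uniform probability measure on $[0,1]^{d-1}\times\{N+1,\dots,2N\}$. Define $A:L^2(\Omega)\to\mathbb H$ by
$$Af(z,h)=2\pi ih\int_0^1f(z,y)\,e^{2\pi ihy}\,dy .$$
Call a polynomial $P(z)$ *admissible* if its values on $[0,1]^{d-1}$ lie in $[\frac14,\frac34]$. For such $P$, put
$$\chi_P=\mathbb 1\{y<P(z)\},\qquad\psi_P(z,h)=e^{2\pi ihP(z)} .$$
Each $\psi_P$ is a unit vector. Bessel's inequality and direct integration give
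$$\|A\|\le4\pi\sqrt N,\qquad A\chi_P=\psi_P-1,\qquad A(1-y)=-1.\tag{C.1}$$

**Lemma C.3.** *If $P\ne P'$ are admissible of degree at most $q$, where $q\ge2$, then*
$$|\langle\psi_P,1\rangle|\le2/N,\qquad|\langle\psi_P,\psi_{P'}\rangle|\le C(N\|P-P'\|_\infty)^{-1/q}.$$

*Proof.* Summing a geometric series gives $|N^{-1}\sum_he^{2\pi iht}|\le\min\{1,(2N\,\mathrm{dist}(t,\mathbb Z))^{-1}\}$. This proves the first claim. Since $|P-P'|\le\frac12$, it also bounds the second inner product by
$$\int\min\Big\{1,\frac1{2N|P-P'|}\Big\}dz=\int_0^1\mathrm{vol}\Big\{|P-P'|<\frac1{2Nt}\Big\}dt .$$
Apply Lemma A.4. ∎

*Proof of Theorem 2(b).* Put $q=4p+2$ and $\tau=N^{-1/(8q)}$. Consider the admissible polynomials
$$P(z)=\tfrac12+\sum_{j=1}^q\beta_jz_1^j,\qquad\beta_j\in N^{-1/2}\mathbb Z,\quad|\beta_j|\le\frac1{4q}.$$
There are at least $cN^{2p+1}$ of them. By Lemma C.3, the pairwise inner products of their vectors $\psi_P$ have modulus at most $C\tau^4$.

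For $g\in\mathcal G$, the functions $y\mapsto g(z,y)$ have uniformly bounded variation. Integration by parts therefore gives $\|Ag\|\le C$. Suppose that $J$ of our polynomials satisfy $|\langle Ag,\psi_P\rangle|\ge\tau$. Sum their vectors with suitable phases and apply Cauchy–Schwarz to obtain
$$J^2\tau^2\le C(J+J^2\tau^4).$$
For large $N$ this forces $J\le C\tau^{-2}$.

By (A.1) and (C.1), the set $A\mathcal G$ contains an $N^{-1/2}$-net of size at most $CN^{2p}$. Since $N^{2p}\tau^{-2}=o(N^{2p+1})$, some $\psi_P$ has inner product of modulus less than $\tau$ with every point of the net. Hence $|\langle Ag,\psi_P\rangle|\le2\tau$ for all $g\in\mathcal G$.

For $f\in(8\tau)^{-1}\mathcal K(\mathcal G)$, it follows that
$$4\pi\sqrt N\,\|\chi_P-f\|_2\ge|\langle A(\chi_P-f),\psi_P\rangle|\ge1-\frac2N-\frac14\ge\frac12 .$$
Take $N=\lfloor(16\pi\epsilon)^{-2}\rfloor$. Then $\|\chi_P-f\|_2\ge2\epsilon$ and $(8\tau)^{-1}\ge c\epsilon^{-1/(4q)}$. By Lemma C.1(ii), some block of fan-in $q+1$ lies within $\epsilon$ of $\chi_P$. ∎

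## D Proof of Theorem 3: metric entropy and generalization error

### D.1 The upper bound

**Lemma D.1.** *For every $\nu$ and $D\ge1$, there is a subspace $V\subset L^2(\nu)$ of dimension at most $D$ such that $\mathrm{dist}(g,V)\le CD^{-1/(2d)}$ for all $g\in\mathcal G$.*

*Proof.* We may assume that $D$ is large. Let $g_1,\dots,g_s\in\mathcal G$ be a $D^{-1/(2d)}$-net, and let $F$ be its span in $L^2(\nu)$. For a probability vector $\mu$, define
$$\varrho(x,x')=\sum_i\mu_i|g_i(x)-g_i(x')| .$$
Apply Lemma A.1 to the sets $\{(\theta,t):0<t<g(x,\theta)\}$, now *indexed by $x$*. It shows that $\Omega$ can be partitioned into at most $D/2$ Borel cells, each within $\varrho$-distance $CD^{-1/d}$ of a center.

Let $Q$ be the orthogonal projection onto functions constant on the cells. Comparing $g_i$ with its values at the centers gives
$$\sum_i\mu_i\langle g_i,(I-Q)g_i\rangle=\sum_i\mu_i\|g_i-Qg_i\|_\nu^2\le CD^{-1/d}.$$
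The compression of $Q$ to $F$ belongs to the compact convex set
$$\mathcal M=\{M:F\to F\text{ self-adjoint}:\ 0\preceq M\preceq I,\ \mathrm{tr}\,M\le D/2\}.$$
The expression $\sum_i\mu_i\langle g_i,(I-M)g_i\rangle$ is affine in each of $\mu$ and $M$. By the minimax theorem, a single $M\in\mathcal M$ satisfies $\langle g_i,(I-M)g_i\rangle\le CD^{-1/d}$ for every $i$.

Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue at least $\frac12$. Then $\dim V\le D$ and $\mathrm{dist}(g_i,V)^2\le2\langle g_i,(I-M)g_i\rangle$. The net property completes the proof. ∎

*Proof of Theorem 3(a).* We combine a dyadic decomposition with Maurey's sampling lemma, in the manner of Carl (1997). Maurey's lemma states that the absolutely convex hull of $M$ vectors of norm at most $\rho$ in a Hilbert space is covered by $(2M+1)^s$ balls of radius $\rho/\sqrt s$.

Fix $J\ge1$ and put $\kappa=(d+1)/(2d)<1$. By (A.1), we may replace $\mathcal G$ by a $2^{-J}$-net $\mathcal G'$ with $\log|\mathcal G'|\le CJ$. Summing the spaces of Lemma D.1 gives nested spaces $V_0\subset\dots\subset V_J$ with
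$$\dim V_j\le2^{j+1},\qquad\mathrm{dist}(g,V_j)\le C2^{-j/(2d)} .$$
Put $V_{-1}=0$ and $V_{J+1}=L^2(\nu)$, and let $Q_j$ project onto $V_j\ominus V_{j-1}$. Then $\sum_{j=0}^{J+1}Q_j=I$ and $\|Q_jg\|_\nu\le C2^{-j/(2d)}$.

Maurey's lemma with $s=\lceil2^j/J\rceil$ covers $Q_j\mathcal K(\mathcal G')$ by $\exp(C(2^j+J))$ balls of radius $C\sqrt J\,2^{-\kappa j}$. For $j\le J$, this set lies in a space of dimension at most $2^{j+1}$. We can therefore reduce the radius by a factor $4^{J-j}$, at an additional cost of $2^{j+1}\log(3\cdot4^{J-j})$ in log-cardinality.

Summing over $j$ gives a cover of $\mathcal K(\mathcal G)$ of radius $\epsilon_J=C\sqrt J\,2^{-\kappa J}$. Its log-cardinality is at most $C(2^J+J^2)\le C2^J$. Since $H(\epsilon_J)\asymp2^J$ for large $J$ and $\epsilon_J\asymp\epsilon_{J+1}$, the claim follows. ∎

### D.2 The lower bound

*Proof of Theorem 3(b).* It suffices to construct a packing in the closure of $\mathcal K_2$. We use the notation of Section C.2. Draw the admissible polynomial
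$$P(z)=\tfrac12+\beta_0+\sum_{j=1}^{d-1}\beta_jz_j+\beta_dz_1^2,$$
whose $d+1$ coefficients are independent and uniform on $[-\frac1{4d+4},\frac1{4d+4}]$.

*Step 1: a second moment bound.* For every unit vector $v\in\mathbb H$,
$$\mathbb E|\langle\psi_P,v\rangle|^2\le CN^{-d}.\tag{D.1}$$
To prove this, condition on $\beta_d$ and write $\beta'=(\beta_1,\dots,\beta_{d-1})$. Then
$$\langle\psi_P,v\rangle=\frac1N\sum_he^{2\pi ih\beta_0}\int e^{2\pi ih\beta'\cdot z}v_h(z)\,dz,$$
where $|v_h(z)|=|v(z,h)|$ and $v_h$ does not depend on $(\beta_0,\beta')$. Bound the density of $(\beta_0,\beta')$ by a constant. Integrate the squared modulus over a full period in $\beta_0$ and over $\mathbb R^{d-1}$ in $\beta'$. By Parseval and Plancherel, the integral is $N^{-2}\sum_hh^{-(d-1)}\|v_h\|_2^2\le N^{-d}$.

*Step 2: an exponential moment bound.* Put $\lambda=\frac12\log N$. Fix $P'$ in the support of $P$, and let $\zeta=\mathrm{Re}\langle\psi_P,\psi_{P'}\rangle$. By Lemma C.3, the event $|\zeta|>1/\lambda$ forces all $d+1$ coefficients of $P-P'$ to have modulus at most $C\lambda^2/N$. Its probability is thus at most $C(\lambda^2/N)^{d+1}$.

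We have $|\zeta|\le1$, and $\cosh t\le1+t^2$ for $|t|\le1$. Together with (D.1), this gives
$$\mathbb E\cosh(\lambda\zeta)\le1+\frac{C\lambda^2}{N^d}+C\sqrt N\Big(\frac{\lambda^2}N\Big)^{d+1}\le1+\frac{C_0\lambda^2}{N^d}.\tag{D.2}$$
The last inequality is where the quadratic coefficient is needed.

*Step 3: random sums.* Let $s=\lfloor N^d/(16C_0\lambda)\rfloor$ and $S=\sum_{j=1}^s\varepsilon_j\psi_{P_j}$, with independent copies $P_j$ of $P$ and independent uniform signs $\varepsilon_j$. Define
$$\Phi(v)=\mathbb E_P\cosh(\lambda\,\mathrm{Re}\langle v,\psi_P\rangle).$$
By Fubini's theorem and (D.2), $\mathbb E\,\Phi(S)\le(1+C_0\lambda^2N^{-d})^s\le e^{\lambda/16}$. Also $\mathbb E\|S\|^2=s$, and (D.1) gives $\mathrm{Var}\|S\|^2\le Cs^2N^{-d}$.

Call a realization of $S$ *good* if $\Phi(S)\le e^{\lambda/8}$ and $\|S\|^2\ge s/2$. By the Markov and Chebyshev inequalities, $S$ is good with probability at least $\frac12$ for large $N$.

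*Step 4: selection.* Fix a good $S$, and let $S'$ be a fresh random sum. Then
$$\mathbb P\big(\mathrm{Re}\langle S,S'\rangle\ge s/4\big)\le e^{-\lambda s/4}\Phi(S)^s\le e^{-\lambda s/8}.$$
We can therefore choose, one at a time, at least $\frac12e^{\lambda s/8}\ge e^{cN^d}$ good sums whose pairwise inner products have real part below $s/4$. Any two of them satisfy $\|S-S'\|^2\ge s/2$.

To each chosen sum associate the function
$$f_S=\frac1{2s}\sum_{j=1}^s\varepsilon_j\big(\chi_{P_j}-(1-y)\big).$$
It lies in the closure of $\mathcal K_2$, by Lemma C.1(ii) and the identity $1-y=\int_0^1\mathbb 1\{y<t\}\,dt$. By (C.1), $Af_S=S/(2s)$, and so
$$\|f_S-f_{S'}\|_2\ge\frac c{\sqrt{sN}}\ge c'\sqrt{\log N}\,N^{-(d+1)/2}=:\epsilon_N .$$
Since $H(\epsilon_N)\asymp N^d$ and $\epsilon_N\asymp\epsilon_{N+1}$, the claim follows. ∎

### D.3 The generalization error

*Proof of Theorem 3(c).* We follow the offset method of Liang, Rakhlin & Sridharan (2015). Dividing the functions and responses by $R$ reduces the claim to $R=1$. Let $\nu_n$ be the empirical measure, and let $\mathcal D=(\mathcal K(\mathcal G)-f^*)\cup\{0\}$. Its members are bounded by $2$. By Theorem 3(a), both $\mathcal D$ and $\{h^2:h\in\mathcal D\}$ have entropy at most $CH(\epsilon)$ in $L^2(\nu_n)$.

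Let $\mathcal U$ be either class. Given the design, let $\zeta_i$ be independent and centered, with $\|\zeta_i\|_{\psi_2}\le C$. We claim that, for each fixed $\gamma>0$,
$$\mathbb E_\zeta\sup_{u\in\mathcal U}\Big[\frac1n\sum_i\zeta_iu(X_i)-\gamma\|u\|_{\nu_n}^2\Big]\le Cr_n.\tag{D.3}$$

Put $\epsilon=\sqrt{r_n}$, and let $\bar u$ be a nearest point to $u$ in an $\epsilon$-net. Then $\|u\|_{\nu_n}^2\ge\frac12\|\bar u\|_{\nu_n}^2-\epsilon^2$. For a small constant $t>0$, each net point satisfies
$$\mathbb E\exp\Big(t\sum_i\big[\zeta_i\bar u(X_i)-\tfrac\gamma2\bar u(X_i)^2\big]\Big)\le1 .$$
Thus the maximum over the net contributes at most $CH(\epsilon)/n$. By Dudley's inequality, the remainders $u-\bar u$ contribute at most
$$\frac C{\sqrt n}\int_0^\epsilon\sqrt{H(\rho)}\,d\rho\le C\epsilon\sqrt{H(\epsilon)/n}.$$
The integral converges because $d/(d+1)<1$. Since $H(\epsilon)\asymp n\epsilon^2$, this proves (D.3).

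Now define
$$Z_1=\sup_{h\in\mathcal D}\Big[|(\nu_n-\nu)h^2|-\tfrac1{10}(\nu_n+\nu)h^2\Big],\qquad Z_2=\sup_{h\in\mathcal D}\Big[\Big|\frac2n\sum_i\xi_ih(X_i)\Big|-\tfrac1{10}\nu_nh^2\Big].$$
Because $0\in\mathcal D$, each supremum is at most the sum of its two one-sided versions. Hence (D.3) gives $\mathbb EZ_2\le Cr_n$. Symmetrization with an independent sample gives
$$\mathbb EZ_1\le4\,\mathbb E\sup_{h\in\mathcal D}\Big[\frac1n\sum_i\varepsilon_ih(X_i)^2-\tfrac1{10}\nu_nh^2\Big]\le Cr_n,$$
where the last step uses $h^2\ge h^4/4$ and (D.3).

The definition of $Z_1$ implies $\nu_nh^2\le2\nu h^2+2Z_1$. For $h=f-f^*$, we conclude that
$$\big|L_n(f)-L_n(f^*)-\nu h^2\big|\le\tfrac1{10}(2\nu_n+\nu)h^2+Z_1+Z_2\le\tfrac12\nu h^2+2Z_1+Z_2 .$$
Thus $\mathcal E_{gen}\le2Z_1+Z_2$. ∎

## E Proof of Theorem 4: convergence of projected gradient descent

Let $q=q(d,\delta/4)$ be given by Lemma C.2. Set
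$$k=\binom{q+d}d,\qquad p_k=k(d+2)+1,\qquad a=4q(q+2),\qquad b=4q(q+1)p_k+1 .$$
Write $f^0_w$ for the network with outer weights $w$ and the initial inner weights.

### E.1 A comparator at initialization

Apply Lemma C.2 with $\epsilon=1/n$ to a member of $\mathcal K(\mathcal G)$ within $1/n$ of $f^*$ in $L^2(\nu)$. For $n\ge C$, Assumption 2 then gives a finite sum
$$f_1=\sum_j\alpha_j\mathbb 1\{P_j>0\},\qquad\sum_j|\alpha_j|\le R,\qquad\|f_1-f^*\|_\nu\le C/n .$$
Here $\deg P_j\le q$, and we normalize $\|P_j\|_\infty=1$.

Fix $j$ and put $\eta=n^{-4q}$, so that $\sigma_2=\eta^{-q-2}$. Let $\phi$ be the approximation of $P_j$ from Lemma C.1(i), and consider the block $\sigma(\eta^{-2}\phi)$. Use coordinates in which the second-layer weights are divided by $\sigma_2$. In these coordinates the initialization is standard Gaussian, and the parameter of this block lies in a fixed bounded set.

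A random block therefore falls within distance $\eta^{q+1}$ of this parameter with probability at least
$$\rho=c\,\eta^{(q+1)p_k}=c\,n^{1-b}.$$
When it does, its pre-activation is $\eta^{-2}(P_j+O(\eta))$, uniformly on $\Omega$. Outside the set $\{|P_j|\le C\eta\}$, it then differs from $\mathbb 1\{P_j>0\}$ by at most $e^{-1/\eta}$. By Lemma A.4, that set has volume at most $Cn^{-4}$. The $L^4$ error is thus at most $C/n$.

Let $I_j\subset[m]$ index these blocks. Chernoff's inequality gives $\mathbb P(|I_j|<\rho m/2)\le e^{-\rho m/8}\le e^{-cn}$. Define
$$w^\circ=\sqrt m\sum_{j:\,|I_j|\ge\rho m/2}\alpha_j\frac{\mathbb 1_{I_j}}{|I_j|},\qquad f^\circ=f^0_{w^\circ}.$$
Then
$$\|w^\circ\|_1\le R\sqrt m,\qquad\|w^\circ\|_2^2\le2R^2/\rho.\tag{E.1}$$
The sum of $|\alpha_j|$ over the omitted terms has second moment at most $R^2e^{-cn}$. Consequently $\mathbb E\|f^\circ-f^*\|_\nu^2\le CR^2/n$.

### E.2 Analysis of the iteration

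Let $\tilde w_t$ be the iterates of (2) with the inner weights frozen. The function $w\mapsto L_n(f^0_w)$ is a convex quadratic whose Hessian has norm at most $2$. Its projected gradient map with step $\frac12$ is therefore nonexpansive. The standard convergence estimate (Beck & Teboulle, 2009), valid for any feasible comparator, and (E.1) give
$$L_n(f^0_{\tilde w_T})-L_n(f^\circ)\le\|w^\circ\|_2^2/T\le CR^2/n.\tag{E.2}$$

We compare the true iterates with the frozen ones. Put $\Lambda=\sigma_2m^{1/8}$. Since $\|\nabla_\theta g\|\le C(1+\max_j|v_j|)$, sub-Gaussian tail bounds show that the following hold with probability at least $1-C/n$:

- $R+\max_i|Y_i|\le n$;
- $\|\nabla_\theta g(x,\theta)\|\le\Lambda$ for all $x\in\Omega$ and all $\theta$ within distance one of an initial block parameter.

We work on this event. Every feasible network is bounded by $R$, so all residuals are at most $n$. Hence $\|\nabla_wL_n\|_2\le2n$ and $\|w_t\|_2\le tn$.

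While a block parameter remains within distance one of its initial value, each of the first $T$ steps moves it by at most $Tn^2\Lambda/\sqrt m$. By (3), $T^2n^2\Lambda/\sqrt m\le1$. Induction therefore keeps it within that distance up to time $T$. During this time each block changes, uniformly on $\Omega$, by at most
$$\Delta=T^2n^2\Lambda^2/\sqrt m=T^2n^2\sigma_2^2m^{-1/4}.$$

For feasible $w$, these changes alter the network by at most $R\Delta$. They alter the gradient in $w$ by at most $2R\Delta+2n\Delta\le4n\Delta$. Nonexpansiveness gives $\|w_T-\tilde w_T\|_2\le2Tn\Delta$, and hence
$$\|f_{W_T}-f^0_{\tilde w_T}\|_\infty\le3Tn\Delta .$$
The two empirical losses thus differ by at most $6Tn^2\Delta$, which is at most $6/n$ by (3). Combining this with (E.2) proves the theorem. ∎
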